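# Outlier-Robust ICA with Near-Optimal Sample Complexity and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In independent component analysis (ICA), one observes an unknown linear mixture of $d$ independent sources and wants to undo the mixing. The usual estimators rely on fourth moments, and a few outliers ruin them. Known algorithms that tolerate a constant fraction of outliers either use sum-of-squares relaxations and at least $d^4$ samples, or are specific to one source distribution. We give a spectral algorithm that recovers subgaussian sources of positive kurtosis to error $O(\epsilon\log^2(1/\epsilon))$ from $\widetilde O(d^2/\epsilon^2)$ samples, of which an $\epsilon$-fraction is adversarial. When the kurtosis may be negative, we obtain the same error from $\widetilde O(d^3+d^2/\epsilon^2)$ samples. Low-degree lower bounds indicate that both exponents of $d$ are optimal.

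## 1 Introduction

ICA is the standard model for blind source separation [Com94, FJK96].

**Definition 1.1 (ICA Model).** A sample is $x=\mu+As$, where $A\in\mathbb R^{d\times d}$ is invertible with columns $a_i$. The sources $s_i$ are independent, with mean $0$, variance $1$ and subgaussian norm at most $K$. Let $\kappa_i=\mathbf E[s_i^4]-3$ be the kurtosis of $s_i$, and let $J=\{i:\kappa_i\ne0\}$. We assume $|\kappa_i|\ge\kappa$ for $i\in J$. A list of $|J|$ vectors *recovers the model to error $\delta$* if, after reordering and changing signs, $\|A^{-1}(\hat a_i-a_i)\|_2\le\delta$ for every $i\in J$.

The classical case is $J=[d]$. Neither $J$ nor the laws of the sources are known to the algorithm. On clean data, about $d^2$ samples suffice in polynomial time, and there is evidence that this many are needed [AY25]. We ask how many are needed when part of the data is adversarial.

**Definition 1.2 (Strong Contamination).** An adversary sees $n$ independent samples and overwrites at most $\epsilon n$ of them. The result is an *$\epsilon$-corrupted* sample.

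Existing algorithms with dimension-independent guarantees are of two kinds. They either (i) estimate the whole fourth-moment tensor by a sum-of-squares relaxation [KS17], or (ii) use the geometry of uniform sources [JKV23]. Neither determines the sample cost of robustness. There is also an apparent obstacle. The fourth-moment tensor is a covariance matrix in dimension about $d^2$, and robust covariance estimation in operator norm appears to need a number of samples quadratic in the dimension [DKS17]. Here that would be $d^4$. We show that ICA avoids this obstacle, by an amount that depends on the sign of the kurtosis.

### 1.1 Our Results

Throughout, $K$ and $\kappa$ are known constants, and $C$, $c$ and $O(\cdot)$ depend only on them. The algorithm also receives $\epsilon$ and a number $\chi$ with $\chi^{-1}I\preceq AA^\top\preceq\chi I$. This number affects only the running time, where $\widetilde O$ hides powers of $\log(nd\chi/\epsilon)$.

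**Theorem 1.3 (Positive Kurtosis).** *Let $\epsilon\in(0,c)$, and suppose that $\kappa_i\ge\kappa$ for all $i\in J$. Given an $\epsilon$-corrupted sample of size $n\ge(d^2/\epsilon^2)\log^C(d/\epsilon)$, there is an algorithm that runs in time $\widetilde O(nd^4/\epsilon^2)$ and, with probability $0.99$, recovers the model to error $O(\epsilon\log^2(1/\epsilon))$.*

The closest earlier result is that of Kothari and Steurer [KS17], which needs only finitely many bounded moments. For subgaussian sources of positive kurtosis, Theorem 1.3 improves on it in three respects.

- **Samples.** Their approach certifies a bound on eighth moments, which a sample satisfies only when $n\gtrsim d^4$. Our dependence on $d$ matches that for clean data, up to logarithms.
- **Error.** Their error is a fractional power of $\epsilon$. Ours is optimal up to the logarithmic factor (Appendix B).
- **Running time.** We solve no semidefinite program. For constant $\epsilon$, our time is that of directly forming the empirical fourth-moment tensor, up to logarithms.

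#### Kurtosis of Arbitrary Sign

Outliers can raise a fourth moment substantially, but can barely lower it. They can therefore hide a source of negative kurtosis. Exposing them costs one more factor of $d$.

**Theorem 1.4 (Arbitrary Signs).** *The conclusion of Theorem 1.3 holds without any sign assumption if $n\ge(d^3+d^2/\epsilon^2)\log^C(d/\epsilon)$.*

**Proposition 1.5 (Informal; see Proposition B.1).** *Fix $\epsilon>0$. Recovery in the setting of Theorem 1.4 solves a testing problem for which polynomials of degree $d^{o(1)}$ need $d^{3-o(1)}$ samples. In the setting of Theorem 1.3, the same holds with $d^{2-o(1)}$ samples.*

These lower bounds have two limitations. They concern a restricted class of tests, and their hard instances contain Gaussian sources. We do not prove a lower bound for the subclass $J=[d]$.

### 1.2 Our Techniques

We start from the robust PCA algorithm of Diakonikolas, Kane, Pensia and Pittas [DKPP23], which never estimates the covariance. It filters until the empirical and true second moments agree on one test matrix, built from the top eigenspace of the empirical one. A trace potential bounds the number of rounds, and the output is a random vector from that eigenspace. The sample size is linear in the dimension.

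Suppose that $A$ is orthogonal, and lift $x$ to $xx^\top-I$. The lifted covariance has eigenvalue $2+\kappa_i$ on $a_ia_i^\top$ and eigenvalue $2$ elsewhere. For positive kurtosis, ICA thus resembles PCA in dimension $d^2$. Three difficulties remain.

First, one top eigenvector can be useless. If all $\kappa_i$ are equal, then $I/\sqrt d$ is a top eigenvector for every $A$. We need to weight the whole signal space evenly, which the high matrix powers of [DKPP23] do not do. We instead use the part of the empirical matrix above a threshold, and prove a potential inequality for it (Lemma 3.2).

Second, the resulting certificate controls the signal space only on average. Random matrices from this space reveal half of the sources, possibly along with directions planted by the adversary. We reject the planted directions with a robust matrix-vector product, subtract the sources found, and repeat. The certificate's error scales with the number of *remaining* sources, so even the last one is found.

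Third, this gives error only about $\sqrt\epsilon$. However, the recovered sources determine the lifted covariance in operator norm. Filtering against this estimate improves the sources, which in turn improves the estimate. The iteration converges to error $\widetilde O(\epsilon)$.

For arbitrary signs, we bound the second moment of cubic features, which takes about $d^3$ samples. The outliers then have little effect on the $d\times d^3$ flattening of the fourth-moment tensor.

### 1.3 Related Work

Efficient high-dimensional robust estimation began with [DKKLMS16, LRV16]. The latter treats ICA with dimension-dependent guarantees. For uniform sources, [JKV23] obtains the stronger guarantee of total variation error $O(\epsilon)$, using polynomially many samples.

Robust PCA with nearly linear sample size appears in [JLT20, KSKO20], and the fast filter of [DKPP23] builds on [DKPP22]. Robust PCA was recently used to initialize the search for a single hidden direction in phase retrieval and single-index models [DB26, DCB26].

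Several of our components are adapted from earlier work. Lemmas 3.3 and 3.4 follow the tensor rounding of Schramm and Steurer [SS17], which builds on [MSS16]. Recovering a fraction of the components and then subtracting them also appears in [DdLST22]. Iterated whitening comes from [CDGW19], and the one-dimensional filter is a variant of that in [DHL19]. The lower bounds apply the moment-matching method of [DKS17] with a standard low-degree calculation [KWB19, MW21]. The quadratic bound is essentially known [MW21, AY25]. See [JV26] for limitations of low-degree evidence.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_+$ for the positive part of a symmetric matrix $M$. Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices. When elements of $\mathbb S$ are treated as vectors, we write $f\otimes f$ for $ff^\top$.

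Fix an orthonormal basis $V_1,V_2,\dots$ of $\mathbb S$. For a linear map $Z$ on $\mathbb S$, let $Z^\flat=[ZV_1\mid ZV_2\mid\cdots]$, a matrix with $d$ rows. If $\Xi$ is a standard Gaussian element of $\mathbb S$, then
$$\mathbf E[(Z\Xi)^2]=Z^\flat Z^{\flat\top},\qquad \|Z^\flat\|_F=\|Z\|_F,\qquad \|ZV\|\le\|Z^\flat\|\,\|V\|_F .$$

We count real arithmetic operations and charge cubic time for an eigendecomposition. "With high probability" means with a failure probability small enough for a union bound over all calls. This costs only logarithmic factors.

Replacing the data by $(x_{2j-1}-x_{2j})/\sqrt2$ halves $n$ and each $\kappa_i$, and doubles $\epsilon$. We therefore assume that $\mu=0$ and that the sources are symmetric.

### 2.1 Miscellaneous Facts

**Fact 2.1 (Cauchy–Schwarz).** *For $\beta_j\ge0$ and vectors $f_j,g_j$, where $g_j$ may be scalar, $\|\sum\beta_jf_jg_j^\top\|^2\le\|\sum\beta_jf_jf_j^\top\|\,\|\sum\beta_jg_jg_j^\top\|$.*

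**Fact 2.2 ([JLT20]).** *If $0\preceq B'\preceq B$ and $q\in\mathbb N$, then $\operatorname{tr}(B'^{\,q+1})\le\operatorname{tr}(B^qB')$.*

**Fact 2.3 ([Rud99]).** *Let $f_1,\dots,f_n\in\mathbb R^m$ be i.i.d. with second moment $\Sigma$, and let $\alpha=\log(2m)\,\mathbf E\max_j\|f_j\|^2/n$. Then $\mathbf E\|\frac1n\sum f_jf_j^\top-\Sigma\|\le C(\sqrt{\alpha\|\Sigma\|}+\alpha)$.*

**Fact 2.4 ([Tro12]).** *If $M$ is a centered Gaussian element of $\mathbb S$ with $\mathbf E M^2\preceq I$, then $\Pr[\|M\|\ge t]\le2de^{-t^2/2}$.*

### 2.2 Stability Condition on Inliers

**Definition 2.5.** Vectors $f_1,\dots,f_n$ are *$(\epsilon,\gamma)$-stable* if $\|\frac1n\sum\beta_jf_j\otimes f_j\|\le\gamma$ for all $\beta\in[0,1]^n$ with $\frac1n\sum\beta_j\le3\epsilon$. We write $\bar\Sigma=\frac1n\sum f_j\otimes f_j$.

The algorithm maintains a *whitening* matrix $W$ and works with $y=Wx$. Put $F=WA$, and call $\omega=\|FF^\top-I\|_F$ the *error* of $W$. Let $O$ be the orthogonal factor in the polar decomposition of $F$, so that $\|F-O\|_F\le\omega$. With $u_i$ the columns of $O$, define
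$$E_i=u_iu_i^\top,\qquad T_S=\sum_{i\in S}\kappa_i\,E_i\otimes E_i,\qquad T=T_J.$$
Our features are $\phi(y)=yy^\top-I$ and $\psi(y)=y^{\otimes3}-3\,\mathrm{Sym}(y\otimes I)$, where $\mathrm{Sym}$ averages over permutations of the indices.

**Lemma 2.6.** *Let $\gamma=C\epsilon\log^2(1/\epsilon)$, and let $n$ be as in Theorem 1.3. With probability $0.999$, the clean points satisfy the following simultaneously for all $W$ with $\omega\le1/2$.*

1. *The vectors $\phi(y_j)$ are $(\epsilon,\gamma)$-stable.*
2. *Their second moment satisfies $\|\bar\Sigma-2I-T\|\le\gamma+C\omega$, and $\|\frac1n\sum\phi(y_j)-(FF^\top-I)\|_F\le\gamma$.*
3. *If $n$ is as in Theorem 1.4, then $\|\frac1n\sum\psi(y_j)\psi(y_j)^\top\|\le C$ and*
$$\Big\|\frac1n\sum_j y_j\psi(y_j)^\top-\sum_i\kappa_iu_i(u_i^{\otimes3})^\top\Big\|\le\frac1{\log(1/\epsilon)}+C\omega .$$

We condition on this event. Since it is uniform in $W$, the same data can be reused throughout. The lemmas of this section are proved in Appendix A.

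### 2.3 Filtering

Let $f_j$ be $(\epsilon,\gamma)$-stable clean vectors. The observed vectors $\tilde f_j$ equal $f_j$ on an index set $\mathcal G$ of size at least $(1-\epsilon)n$. Weights $w\in[0,1]^n$ are *safe* if
$$\sum_{j\in\mathcal G}(1-w_j)\le\sum_{j\notin\mathcal G}(1-w_j).$$
Let $B(w)=\frac1n\sum w_j\tilde f_j\otimes\tilde f_j$, and let $B^{\rm out}(w)$ be the part of this sum over $j\notin\mathcal G$. Safe weights miss at most $2\epsilon$ of the clean mass. Stability and Fact 2.1 therefore give
$$\bar\Sigma-\gamma I\preceq B(w)-B^{\rm out}(w)\preceq\bar\Sigma,\tag{1}$$
$$\Big\|\frac1n\sum w_j\tilde f_j-\frac1n\sum f_j\Big\|\le\sqrt{2\epsilon\gamma}+\sqrt{\epsilon\|B^{\rm out}(w)\|}.\tag{2}$$

**Lemma 2.7 (One-Dimensional Filter).** *Let $Y\succeq0$ have trace $1$. Fewer than $\epsilon n$ clean vectors have $\langle f_j,Yf_j\rangle>\gamma/\epsilon$. Given safe $w$ and the scores $\langle\tilde f_j,Y\tilde f_j\rangle$, one can compute safe $w'\le w$ with $\langle Y,B(w')-\bar\Sigma\rangle\le5\gamma$. This takes time $\widetilde O(n)$ if the scores of positive weight are at most $\gamma\cdot\mathrm{poly}(n/\epsilon)$.*

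**Lemma 2.8 (Norm Reduction).** *Let the vectors lie in $\mathbb R^m$. Given safe $w$ and $\Lambda\ge\|\bar\Sigma\|$, one can compute in time $\widetilde O(nm)$ safe $w'\le w$, supported on vectors with $\|\tilde f_j\|^2\le n\Lambda$, such that $\|B(w')\|\le480\Lambda$ with high probability.*

**Lemma 2.9 (Initial Whitening).** *In time $\widetilde O(nd^2)$, one can compute with high probability a whitening of error $O(\sqrt\epsilon)$.*

Applying Lemma 2.8 to the all-ones weights puts us in the following setting.

**Setting 2.10.** The whitening has error $\omega\le1/2$, the features are $\phi(y)$, and $\gamma$ is as in Lemma 2.6. The weights $w$ are safe, are supported on features of squared norm $O(n)$, and satisfy $\|B(w)\|=O(1)$.

## 3 Robust ICA from Nearly Quadratically Many Samples

**Organization.** Section 3.1 gives a stopping condition that locates the remaining sources, and Section 3.2 shows how to reach it. Section 3.3 extracts individual sources, and Section 3.4 reduces the error. Section 3.5 proves Theorem 1.3. Among the lemmas, only Lemma 3.1 uses the sign of the kurtosis.

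### 3.1 A Certificate for the Remaining Sources

For a symmetric operator $\Theta$ on $\mathbb S$, put $N=(B(w)-\Theta)_+$. The *stopping condition* for $\Theta$ is
$$\|N\|_F\le\gamma\qquad\text{or}\qquad\langle N^2,B(w)-\bar\Sigma\rangle\le6\gamma\|N\|_F^2.\tag{3}$$
In the next lemma, $\hat T$ accounts for the sources already found, and $R$ is the set of those remaining.

**Lemma 3.1 (Certificate).** *Assume Setting 2.10. Let $R\subseteq J$ have size $k\ge1$, with $\kappa_i\ge\kappa$ on $R$. Let $\hat T$ be symmetric with $\|\bar\Sigma-2I-\hat T-T_R\|\le\delta$, where $\gamma\le\delta\le c$. Suppose that (3) holds for $\Theta=(2+\kappa/3)I+\hat T$.*

*Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue at least $\kappa/2$, and let $\Pi^*$ project onto $\operatorname{span}\{E_i:i\in R\}$. Then $\|\Pi-\Pi^*\|_F^2\le C\delta k$.*

*Proof.* Put $B'=B(w)-\hat T$ and $\Delta=B'-2I-T_R$. Then $\|\Delta\|,\|N\|=O(1)$, and (1) gives $\Delta\succeq-2\delta I$. So $B'$ has at least $k$ eigenvalues that are at least $2+\kappa-2\delta$. It follows that $\operatorname{rank}\Pi\ge k$ and $\|N\|_F>\gamma$.

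The second alternative in (3) must therefore hold, and it gives $\langle N^2,\Delta\rangle\le7\delta\|N\|_F^2$. Since $\Delta'=\Delta+2\delta I$ is positive semidefinite,
$$\|\Delta'N\|_F^2\le\|\Delta'\|\,\langle N^2,\Delta'\rangle\le C\delta\|N\|_F^2 .$$
Hence also $\|\Delta N\|_F^2\le C\delta\|N\|_F^2$.

If $B'V=\lambda V$, then $(I-\Pi^*)\Delta V=(\lambda-2)(I-\Pi^*)V$. Every eigenvector in the range of $N$ has $\lambda-2\ge\kappa/3$. Summing over these eigenvectors,
$$\|(I-\Pi^*)N\|_F^2\le(3/\kappa)^2\|\Delta N\|_F^2\le C\delta\|N\|_F^2 .$$
For small $\delta$, this yields $\|N\|_F^2\le2\|\Pi^*N\|_F^2\le Ck$. Since $\Pi\preceq(2/\kappa)^2N^2$, we get $\|(I-\Pi^*)\Pi\|_F^2\le C\delta k$. Finally, because $\operatorname{rank}\Pi\ge k$,
$$\|\Pi-\Pi^*\|_F^2=\operatorname{rank}\Pi+k-2\langle\Pi,\Pi^*\rangle\le2\|(I-\Pi^*)\Pi\|_F^2.\qquad\square$$

### 3.2 Reducing the Potential Function

**Algorithm 1: SpectralFilter$(w,\Theta)$**

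1. Compute $N=(B(w)-\Theta)_+$. If $\|N\|_F\le\gamma$, return $w$.
2. Apply Lemma 2.7 with $Y=N^2/\|N\|_F^2$ to obtain $w'$.
3. If $\langle Y,B(w)-B(w')\rangle\le\gamma$, return $w$. Otherwise set $w\gets w'$ and go to step 1.

**Lemma 3.2.** *In Setting 2.10, let $\|\Theta\|=O(1)$. Algorithm 1 stops within $O(\gamma^{-2}\log(d/\gamma))$ rounds. Its output satisfies Setting 2.10 and (3).*

*Proof.* The weights stay safe and only decrease. If the algorithm stops in step 3, Lemma 2.7 gives $\langle Y,B(w)-\bar\Sigma\rangle\le\gamma+5\gamma$. So (3) holds at either exit.

Our potential is $\|N\|_F^2$. Consider a round that does not stop. Put $D=B(w)-B(w')\succeq0$, and let $\Lambda=O(1)$ bound $\|N\|$ and $\|D\|$. Since $D^{1/2}ND^{1/2}\preceq\Lambda^2I$, we have $DND/\Lambda^2\preceq D$. Therefore
$$B(w')-\Theta\preceq N-D\preceq N-DND/\Lambda^2 .$$

Let $q=\operatorname{tr}(NDND)=\|D^{1/2}ND^{1/2}\|_F^2$, so that $\|DND\|_F^2\le\Lambda^2q$. By monotonicity of eigenvalues, the new potential is at most
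$$\|N-DND/\Lambda^2\|_F^2\le\|N\|_F^2-2q/\Lambda^2+q/\Lambda^2 .$$
Because the round did not stop,
$$\gamma\|N\|_F^2<\langle N^2,D\rangle=\langle N,N^{1/2}DN^{1/2}\rangle\le\|N\|_F\sqrt q .$$
The potential therefore shrinks by a factor $1-\gamma^2/\Lambda^2$. It starts at $O(d^2)$, and the algorithm stops once it is at most $\gamma^2$. $\square$

### 3.3 From the Subspace to the Sources

We read a source off the top eigenvector of a random matrix from the certified subspace. We first rescale, so that no direction of $\mathbb R^d$ has excessive variance.

**Lemma 3.3 (Balancing).** *Let $\Pi,\Pi^*$ be as in Lemma 3.1. Obtain $Q$ by applying $t\mapsto\max(t,1)^{-1/2}$ to the eigenvalues of $\Pi^\flat\Pi^{\flat\top}$, and define $ZV=Q(\Pi V)Q$. Then $\|Z^\flat\|\le1$ and*
$$\sum_{i\in R}\|ZE_i-E_i\|_F^2\le9\|\Pi-\Pi^*\|_F^2 .$$

*Proof.* Since $Q^2\preceq I$, we have $Z^\flat Z^{\flat\top}\preceq Q\Pi^\flat\Pi^{\flat\top}Q\preceq I$.

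The matrix $Q\Pi^\flat$ is the Frobenius projection of $\Pi^\flat$ onto the unit ball of the operator norm. This ball contains $\Pi^{*\flat}$, because $\Pi^{*\flat}\Pi^{*\flat\top}=\sum_{i\in R}E_i\preceq I$. Thus $\|(I-Q)\Pi^\flat\|_F\le\|\Pi-\Pi^*\|_F$.

For symmetric $M$, the identity $M-QMQ=(I-Q)M+QM(I-Q)$ gives $\|M-QMQ\|_F\le2\|(I-Q)M\|_F$. Summing over $M=\Pi V_l$ and using the triangle inequality, we get $\|Z-\Pi^*\|_F\le3\|\Pi-\Pi^*\|_F$. The claim follows because the $E_i$ with $i\in R$ are orthonormal and fixed by $\Pi^*$. $\square$

Let $\bar\kappa\ge\kappa$ be a known constant bounding all $|\kappa_i|$, and put $c_0=\kappa/(8\bar\kappa)$.

**Lemma 3.4 (Rounding).** *There is a constant $\eta_0>0$ with the following property. Suppose that $\|Z^\flat\|\le1$ and that $\|ZE_i\mp E_i\|\le\eta_0$ for one choice of sign. Let $v$ be a unit eigenvector of $Z\Xi$ whose eigenvalue is largest in absolute value. Then $\langle v,u_i\rangle^2\ge1-c_0$ with probability at least $cd^{-3/2}$.*

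*Proof.* Replacing $Z$ by $-Z$ if needed, assume $\|ZE_i-E_i\|\le\eta_0$. Write $Z\Xi=g\,ZE_i+M$, where $g=\langle\Xi,E_i\rangle$ is independent of $M$. Then $\mathbf EM^2\preceq I-(ZE_i)^2$, and so $\mathbf E\|Mu_i\|^2\le2\eta_0$.

Let $t=\sqrt{2\ln(8d)}$. By Fact 2.4 and Markov's inequality, with probability at least $1/2$ we have both $\|M\|\le t$ and $\|Mu_i\|\le\sqrt{8\eta_0}$. Independently, $g\ge1.2t$ with probability at least $c(8d)^{-1.44}/t\ge c'd^{-3/2}$.

Put $P=I-E_i$. On these events, $Z\Xi/g$ is within $\eta_0+3\sqrt{8\eta_0}$ of $E_i+PMP/g$ in operator norm. The latter matrix has eigenvalue $1$ on $u_i$, and its other eigenvalues lie in $[-5/6,5/6]$. By the Davis–Kahan theorem, $v$ is within $O(\sqrt{\eta_0})$ of $\pm u_i$. $\square$

Most draws give nothing useful, and some may give planted directions, so we need a test. For a unit vector $v$, let $q_j=\langle vv^\top,\tilde f_j\rangle$ and
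$$H_v=\frac1n\sum_jw_j\,\mathbf 1\{q_j^2\le\gamma/\epsilon\}\,q_j\tilde f_j-2vv^\top .$$

**Algorithm 2: Polish$(v)$**

1. Reject unless the largest singular value of $H_v$ is at least $\kappa/2$ and all others are at most $\kappa/4$.
2. Return the corresponding unit eigenvector $\hat u$, together with $\hat\kappa=\hat u^\top H_{\hat u}\hat u$.

Call $(\hat u,\hat\kappa)$ a *$\delta$-accurate estimate of source $i$* if $\min_\pm\|\hat u\pm u_i\|\le\delta$ and $|\hat\kappa-\kappa_i|\le\delta$.

**Lemma 3.5 (Verification).** *In Setting 2.10, suppose that $\|B^{\rm out}(w)\|\le\Lambda$ and that $\rho:=2\gamma+\sqrt{\Lambda\gamma}+C\omega$ is at most $\kappa/8$. Every output of Polish is an $O(\rho)$-accurate estimate of some source in $J$. If $\langle v,u_i\rangle^2\ge1-c_0$ for some $i\in J$, then Polish$(v)$ returns an estimate of source $i$.*

*Proof.* By Lemma 2.7, the truncation discards less than $\epsilon$ of the clean mass, so at most $3\epsilon$ is missing in total. By stability, the inlier part of the sum in $H_v$ is within $\gamma$ of $\bar\Sigma(vv^\top)$. By Fact 2.1, the outlier part has norm at most $\sqrt{\Lambda\cdot\epsilon\cdot\gamma/\epsilon}$. Lemma 2.6 then gives, for every unit $v$,
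$$\|H_v-D_v\|_F\le\rho,\qquad\text{where } D_v=\sum_l\kappa_l\langle u_l,v\rangle^2E_l .$$

Suppose that the test accepts, and let $\lambda$ be the eigenvalue of $\hat u$. By Weyl's inequality, the largest coefficient of $D_v$ in absolute value is nonzero, so it belongs to some $i\in J$. All other coefficients have absolute value at most $3\kappa/8$. Since $|\lambda|\ge\kappa/2$ and $\|(D_v-\lambda I)\hat u\|\le\rho$, the component of $\hat u$ orthogonal to $u_i$ has norm at most $8\rho/\kappa$. Consequently $\hat\kappa=\sum_l\kappa_l\langle u_l,\hat u\rangle^4\pm\rho=\kappa_i\pm O(\rho)$.

If $\langle v,u_i\rangle^2\ge1-c_0$, then the $i$-th coefficient of $D_v$ has absolute value at least $7\kappa/8$, and the others at most $\kappa/8$. The test therefore accepts, with this index $i$. $\square$

The last step is to subtract the sources found. Their individual errors may all point in one direction, so substituting them into $T_S$ need not be accurate in operator norm. A small correction fixes this.

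**Lemma 3.6 (Assembly).** *Given $\delta\le1$ and one $\delta$-accurate estimate of each source in $S$, one can compute in time $O(d^5)$ a symmetric $\hat T$ with $\|\hat T-T_S\|\le C\delta$.*

*Proof.* Let $O_S$ have columns $u_i$ for $i\in S$, with signs matching the estimates. It lies in both of the convex sets
$$\mathcal K_1=\{X:\|X_i-\hat u_i\|\le\delta\text{ for every column }X_i\},\qquad\mathcal K_2=\{X:\|X\|\le1\}.$$
Start from the matrix of estimates, and alternate Frobenius projections onto $\mathcal K_2$ and $\mathcal K_1$. Each projection lowers the squared distance to $O_S$ by at least the squared length of the step. This squared distance starts at most $d$. So within $d+1$ rounds, some $X\in\mathcal K_1$ is within distance $1$ of $\mathcal K_2$, and then $\|X\|\le2$.

For $z\in\mathbb R^S$ and $D=\operatorname{diag}(z)$,
$$\|XDX^\top-O_SDO_S^\top\|_F\le(\|X\|+1)\,\|(X-O_S)D\|_F\le6\delta\|z\|.$$
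The maps $z\mapsto\sum z_iX_iX_i^\top$ and $z\mapsto\sum z_iE_i$ thus differ by at most $6\delta$ in operator norm. Hence $\hat T=\sum_{i\in S}\hat\kappa_i(X_iX_i^\top)\otimes(X_iX_i^\top)$ satisfies the claim. $\square$

### 3.4 Improving the Dependence on $\epsilon$ in the Error

**Lemma 3.7.** *There is a constant $C_1\ge1$ with the following property. Suppose we are given $t\in[\gamma,c]$, a whitening of error $\omega\le t$, and $t$-accurate estimates of all sources in $J$. With high probability, we can compute a whitening of error at most $C_1\sqrt{\gamma t}$ and estimates that are $C_1(\sqrt{\gamma t}+\omega)$-accurate relative to it.*

*Proof.* Enter Setting 2.10 and assemble $\hat T$ by Lemma 3.6. Then $\|\bar\Sigma-2I-\hat T\|\le Ct$. Run Algorithm 1 with
$$\Theta=2I+\hat T+(Ct+7\gamma)I\succeq\bar\Sigma+7\gamma I .$$
Since $\langle N^2,B(w)-\Theta\rangle\ge0$, the second alternative in (3) forces $N=0$. In either case, $B(w)\preceq\Theta+\gamma I$. By (1), $\|B^{\rm out}(w)\|=O(t)$.

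Apply Polish to every estimate. By Lemma 3.5, the results are $O(\sqrt{\gamma t}+\omega)$-accurate.

Next put $M=I+\frac1n\sum w_j\tilde f_j$. By (2) and Lemma 2.6, $\|M-FF^\top\|_F=O(\sqrt{\gamma t})$. So $W'=M^{-1/2}W$ has error $O(\sqrt{\gamma t})$. If $O'$ is the orthogonal factor of $F'=W'A$, then
$$\|O'-O\|\le\|O'-F'\|+\|F'-F\|+\|F-O\|=O(\sqrt{\gamma t}+\omega).$$
The polished estimates therefore have the claimed accuracy relative to $W'$. $\square$

**Corollary 3.8.** *From a whitening of error $O(\sqrt\gamma)$ and $O(\sqrt\gamma)$-accurate estimates of all sources in $J$, one can recover the model to error $O(\gamma)$ using $O(\log(1/\epsilon))$ applications of Lemma 3.7.*

*Proof.* We maintain $t$-accurate estimates and $\omega\le t/(4C_1)$. This holds initially for some $t=O(\sqrt\gamma)$. While $t\ge64C_1^4\gamma$, we have $C_1\sqrt{\gamma t}\le t/(8C_1)$, so Lemma 3.7 restores the invariant with $t/2$ in place of $t$.

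When $t<64C_1^4\gamma$, output $\hat a_i=W^{-1}\hat u_i$. With the right sign,
$$\|A^{-1}(\hat a_i-a_i)\|=\|F^{-1}(\hat u_i-Fe_i)\|\le2(t+\omega)=O(\gamma).\qquad\square$$

### 3.5 Proof of Theorem 1.3

Let Harvest$(Z)$ be the following procedure. Draw $Cd^{3/2}\log(2d)$ independent vectors $v$ as in Lemma 3.4, and apply Polish to each. Add an output to the list unless its inner product with a listed vector exceeds $1/2$ in absolute value.

**Algorithm 3: RobustICA**

1. Whiten by Lemma 2.9, enter Setting 2.10, and start with an empty list.
2. Repeat $\lceil\log_2d\rceil+1$ times:
   - Assemble $\hat T$ from the list by Lemma 3.6.
   - Set $w\gets$ SpectralFilter$(w,(2+\kappa/3)I+\hat T)$.
   - Form $\Pi$ and $Z$ as in Lemmas 3.1 and 3.3, and run Harvest$(Z)$.
3. Apply Corollary 3.8.

**Correctness.** Throughout step 2, Lemma 3.5 applies with $\Lambda=O(1)$ and $\rho=O(\sqrt\gamma)$. So the list always consists of $O(\sqrt\gamma)$-accurate estimates of distinct sources in $J$. In particular, errors do not accumulate across rounds.

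Suppose that a round starts with a nonempty set $R$ of missing sources. By Lemmas 2.6, 3.6 and 3.2, the hypotheses of Lemma 3.1 hold with $\delta=O(\sqrt\gamma)$. Lemma 3.3 then gives
$$\sum_{i\in R}\|ZE_i-E_i\|_F^2\le C\sqrt\gamma\,|R| .$$
For small $\epsilon$, at least half of the $i\in R$ have $\|ZE_i-E_i\|\le\eta_0$. By Lemmas 3.4 and 3.5, Harvest finds all of these with high probability.

Thus $|R|$ at least halves in every round, and it is zero after step 2. Corollary 3.8 finishes the proof.

**Runtime Analysis.** One round of Algorithm 1 costs $O(nd^4+d^6)=O(nd^4)$, and there are $\widetilde O(\epsilon^{-2})$ rounds in all. One draw in Harvest costs $O(d^4+nd^2)$, and there are $\widetilde O(d^{3/2})$ draws. The remaining steps cost $\widetilde O(nd^3+d^6)$. The total is $\widetilde O(nd^4/\epsilon^2)$. $\square$

## 4 Robust ICA with Kurtosis of Arbitrary Sign

**Organization.** Only step 2 of Algorithm 3 has to change. Lemma 4.1 estimates $T^\flat$ in operator norm, after which one call to Harvest finds all sources.

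The fourth Hermite tensor is symmetric and satisfies
$$\mathrm{He}_4(y)_{ijkl}=y_i\psi(y)_{jkl}-I_{ij}\phi(y)_{kl}-I_{ik}\phi(y)_{jl}-I_{il}\phi(y)_{jk}.\tag{4}$$
We view a symmetric 4-tensor $\mathcal H$ as an operator on $\mathbb S$. Then $\|\mathcal H^\flat\|$ equals the norm of its $d\times d^3$ flattening. We write $\tilde y_j$ for the observed whitened points.

**Lemma 4.1.** *Let $n$ be as in Theorem 1.4. Assume Setting 2.10 with $\omega=O(\sqrt\epsilon)$, and assume that $\|\frac1n\sum w_j\psi(\tilde y_j)\psi(\tilde y_j)^\top\|=O(1)$. Then $\mathcal H=\frac1n\sum w_j\mathrm{He}_4(\tilde y_j)$ satisfies $\|(\mathcal H-T)^\flat\|\le\eta:=C/\log(1/\epsilon)$.*

*Proof.* By (2) and Lemma 2.6, $\bar\phi=\frac1n\sum w_j\phi(\tilde y_j)$ has $\|\bar\phi\|_F=O(\sqrt\epsilon)$. Each of the last three terms of (4) contributes a flattening of norm $\|\bar\phi\|_F$.

The first term contributes $\frac1n\sum w_j\tilde y_j\psi(\tilde y_j)^\top$. This differs from its clean counterpart by two sums, one over the outliers and one over the missing clean mass. In each sum the weights $\beta_j$ have average at most $2\epsilon$, and the weighted second moments of $\phi$ and $\psi$ have norm $O(1)$.

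Write $z_j$ for the points of either sum. For unit $v$, Fact 2.1 gives
$$\frac1n\sum\beta_j\langle v,z_j\rangle^2=\frac1n\sum\beta_j\big(1+\langle vv^\top,\phi(z_j)\rangle\big)=O(\sqrt\epsilon).$$
A second application gives $\|\frac1n\sum\beta_jz_j\psi(z_j)^\top\|=O(\epsilon^{1/4})$. Part 3 of Lemma 2.6 completes the proof. $\square$

*Proof of Theorem 1.4.* Run step 1 of Algorithm 3. Then apply Lemma 2.8 to the features $\psi$, starting from the current weights. The hypotheses of Lemma 4.1 now hold.

We next equalize the kurtoses. Fix a smooth, compactly supported function $h$ that equals $t^{-1/4}$ on $[\kappa^2,\bar\kappa^2]$. It satisfies $\|h(M)-h(M')\|\le C\|M-M'\|$ for symmetric matrices, by Fourier inversion and the bound $\|e^{itM}-e^{itM'}\|\le|t|\|M-M'\|$.

Put $P=h(\mathcal H^\flat\mathcal H^{\flat\top})$ and $P^*=h(T^\flat T^{\flat\top})$. Then $\|P-P^*\|=O(\eta)$ and $\|P\|,\|P^*\|=O(1)$. Since $T^\flat T^{\flat\top}=\sum\kappa_i^2E_i$,
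$$Z^*V:=P^*(TV)P^*=\sum_{i\in J}\operatorname{sign}(\kappa_i)\langle E_i,V\rangle E_i,\qquad\|Z^{*\flat}\|\le1 .$$

The map $Z_0V=P(\mathcal HV)P$ has $Z_0^\flat=P\mathcal H^\flat(I\otimes P)$, where $\otimes$ is the Kronecker product. Hence $\|(Z_0-Z^*)^\flat\|\le C\eta$. So $Z=Z_0/(1+C\eta)$ satisfies $\|Z^\flat\|\le1$, and $\|ZE_i-\operatorname{sign}(\kappa_i)E_i\|=O(\eta)\le\eta_0$ for every $i\in J$.

By Lemmas 3.4 and 3.5, Harvest$(Z)$ returns $O(\sqrt\gamma)$-accurate estimates of exactly the sources in $J$, with high probability. Now apply Corollary 3.8. The new steps take time $\widetilde O(nd^4)$. $\square$

## 5 Conclusion

A small constant fraction of outliers leaves the sample exponent of ICA at $2$ when the kurtoses are positive. For arbitrary signs the exponent is at most $3$, and low-degree evidence suggests that it is exactly $3$.

A lower bound for $J=[d]$ remains open. It would also be useful to remove the gap between $\kappa_i=0$ and $|\kappa_i|\ge\kappa$, and to exploit skewness, which our symmetrization discards.

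## References

- [AY25] A. Auddy, M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*, 2025.
- [CDGW19] Y. Cheng, I. Diakonikolas, R. Ge, D. Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT 2019.
- [Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.
- [DB26] S. Das, J. Batra. Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.
- [DCB26] S. Das, S. Chatterjee, J. Batra. Convex basins in single-index model loss landscapes. arXiv:2605.29497.
- [DdLST22] J. Ding, T. d'Orsi, C.-H. Liu, D. Steurer, S. Tiegel. Fast algorithm for overcomplete order-3 tensor decomposition. COLT 2022.
- [DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
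- [DKKLMS16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKPP22] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. ICML 2022.
- [DKPP23] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. ICML 2023.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [FJK96] A. Frieze, M. Jerrum, R. Kannan. Learning linear transformations. FOCS 1996.
- [JKV23] H. Jia, P. Kothari, S. Vempala. Beyond moments: robustly learning affine transformations with asymptotically optimal error. FOCS 2023.
- [JLT20] A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS 2020.
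- [JV26] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- [KS17] P. Kothari, D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
- [KSKO20] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS 2020.
- [KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. 2019.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. 2021.
- [Rud99] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.
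- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A: Omitted Proofs from Section 2

### A.1 Proof of Lemma 2.6

First take $W=A^{-1}$, so that $y=s$. For $V\in\mathbb S$, independence gives
$$\mathbf E\langle V,\phi(s)\rangle^2=2\|V\|_F^2+\sum_i\kappa_iV_{ii}^2 .$$
Over the $n$ clean points, $\mathbf E\max_j\|y_j\|^{2r}\le C(d\log n)^r$ for $r\le3$. Fact 2.3 and Markov's inequality give $\|\bar\Sigma-2I-T\|\le\epsilon$. A variance computation gives $\|\frac1n\sum\phi(y_j)\|_F\le\epsilon$. Each probabilistic bound in this proof fails with probability at most $10^{-4}$.

For stability, let $\|V\|_F=1$ and $q=\langle V,\phi(s)\rangle$. The Hanson–Wright inequality gives $\Pr[|q|>t]\le2e^{-ct}$. So $\mathbf E(q^2-L)_+\le\epsilon$ for some $L=O(\log^2(1/\epsilon))$.

The function $\min(q^2,L)$ is $2\sqrt L$-Lipschitz in $q$. By symmetrization and contraction, its empirical mean is within $O(d\sqrt{L/n})\le\epsilon$ of its expectation, uniformly in $V$. Since $(q^2-L)_+=q^2-\min(q^2,L)$, the empirical mean of $(q^2-L)_+$ is at most $3\epsilon$. For $\beta$ as in Definition 2.5, this gives $\frac1n\sum\beta_jq_j^2\le3\epsilon L+3\epsilon$.

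For part 3, the distinct entries of $\psi(s)$ are $s_is_js_k$, $(s_i^2-1)s_j$ and $s_i^3-3s_i$, with distinct indices. By independence and symmetry, they are pairwise orthogonal and have bounded second moments. Each appears at most six times, so $\|\mathbf E\psi\psi^\top\|=O(1)$. Direct computation gives $\mathbf E[s\,\psi(s)^\top]=\sum\kappa_ie_i(e_i^{\otimes3})^\top$. Now apply Fact 2.3 to the vector $(s,\psi(s))$, for which $\alpha=O(d^3\log^4n/n)$.

For general $W$, we have $y=Fs$ and
$$\phi(y)=F\phi(s)F^\top+(FF^\top-I),\qquad\psi(y)=F^{\otimes3}\psi(s)+3\,\mathrm{Sym}\big(Fs\otimes(FF^\top-I)\big).$$
For $r\le3$, the map $F^{\otimes r}$ is within $O(\omega)$ of the isometry $O^{\otimes r}$. The last term of the first identity has norm $\omega$. The last term of the second is a linear map of $s$ with norm $O(\omega)$. All three parts follow after adjusting the constants. $\square$

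### A.2 Proof of Lemma 2.7

If at least $\epsilon n$ clean scores exceeded $\gamma/\epsilon$, then weights of average $\epsilon$ supported on them would violate stability. So there are fewer. By stability, their sum is at most $\gamma n$.

Let $\tau_j$ be the observed scores, and let $\mathcal T=\{j:\tau_j>\gamma/\epsilon\}$. Put $w_j(t)=w_je^{-t\tau_j}$ for $j\in\mathcal T$, leave the other weights unchanged, and define $h(t)=\frac1n\sum_{j\in\mathcal T}w_j(t)\tau_j$.

If $h(0)\le4\gamma$, return $w$. Otherwise return $w(t)$ for some $t$ with $h(t)\in[2\gamma,4\gamma]$. Bisection finds such a $t$ in logarithmically many steps, since $h$ is decreasing, $h(1/\gamma)<\gamma$, and $|(\ln h)'|$ is at most the largest score of positive weight.

Up to time $t$, the total mass falls at rate at least $2\gamma$, and the inlier mass falls at rate at most $\gamma$. The weights therefore remain safe. Finally, $\langle Y,B^{\rm out}(w')\rangle\le\epsilon\cdot\gamma/\epsilon+4\gamma$, and (1) completes the proof. $\square$

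### A.3 Proof of Lemma 2.8

This is the potential argument of [DKPP22, DKPP23]. Vectors with $\|\tilde f_j\|^2>n\Lambda$ are outliers, and we give them weight zero. The clean vectors are trivially $(\epsilon,\Lambda)$-stable.

Let $p=\lceil\log_2(m/\zeta)\rceil$, where $\zeta$ is the failure probability. In each round, put $B=B(w)$ and $v=B^pz$ with $z$ standard Gaussian, stopping if $B=0$. Apply Lemma 2.7 with $Y=vv^\top/\|v\|^2$ and $\Lambda$ in place of $\gamma$. The new matrix $B'$ satisfies $v^\top B'v\le6\Lambda\|v\|^2$.

Let $\Phi=\operatorname{tr}B^{2p+1}$ and $g_j=\|B^p\tilde f_j\|^2$. By Fact 2.2, the new potential satisfies $\Phi'\le\frac1n\sum w_j'g_j$. Each index has $\langle v,\tilde f_j\rangle^2\ge g_j/4$ with probability at least $0.6$. Such indices contribute at most $24\Lambda\|v\|^2$, and the others contribute at most $0.4\Phi$ in expectation. Splitting the eigenvalues of $B$ at $240\Lambda$ gives
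$$\mathbf E\Phi'\le0.4\Phi+24\Lambda\operatorname{tr}B^{2p}\le0.5\Phi+0.1m(240\Lambda)^{2p+1}.$$

Initially $\Phi\le m(n\Lambda)^{2p+1}$. After $O(p\log n)$ rounds, $\mathbf E\Phi\le m(240\Lambda)^{2p+1}$. Markov's inequality gives $\Pr[\|B\|>480\Lambda]\le m2^{-2p-1}\le\zeta$. A round uses $p$ matrix-vector products, each of cost $O(nm)$. $\square$

### A.4 Proof of Lemma 2.9

Suppose that $\|F\|\le1$, and that we hold $M\in\mathbb S$ and $r\ge\|M-FF^\top\|_F$. By Lemma 2.6 for the whitening $A^{-1}$, the clean vectors $y_jy_j^\top-M$ have second moment of norm $O(1+r^2)$. Their mean is within $\gamma$ of $FF^\top-M$.

Apply Lemma 2.8 to the corresponding observed vectors $\tilde f_j$, and add $\frac1n\sum w_j\tilde f_j$ to $M$. By (2), the new error is $O(\sqrt\epsilon(1+r))$. Starting from $M=0$ and $r=\sqrt d$, logarithmically many repetitions give $\|M-FF^\top\|_F\le\delta:=C\sqrt\epsilon$.

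Now start from $W=\chi^{-1/2}I$. Repeatedly compute such an $M$ and set $W\gets(M+\delta I)^{-1/2}W$. If $\lambda=\lambda_{\min}(FF^\top)$, then
$$FF^\top\preceq M+\delta I\preceq(1+2\delta/\lambda)FF^\top .$$
The update therefore preserves $\|F\|\le1$, and replaces $1/\lambda$ by at most $1+2\delta/\lambda$. After $O(\log(2\chi))$ updates, $\lambda\ge1/2$. One more estimate $M$ then gives the whitening $M^{-1/2}W$, whose error is at most $3\delta$. $\square$

## Appendix B: Lower Bounds

For a law $\nu$ on $\mathbb R$ and a unit vector $v$, let $P_{\nu,v}$ have law $\nu$ along $v$ and be independently standard Gaussian on $v^\perp$. Consider testing $n$ samples of $\mathcal N(0,I)$ against $n$ samples of $P_{\nu,v}$, with $v$ uniformly random. Let $L^{\le q}$ be the projection of the likelihood ratio onto polynomials of degree at most $q$, in $L^2$ of the null. If $\|L^{\le q}\|^2=1+o(1)$, no such polynomial weakly separates the two hypotheses [KWB19].

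**Proposition B.1.** *Fix $\epsilon\in(0,1/2)$. For $m\in\{4,6\}$, there is a law $\nu_m$ with the following properties.*

1. *$P_{\nu_4,v}$ is an ICA model whose only nonzero kurtosis is $1/4$. The law $P_{\nu_6,v}$ is within total variation distance $\epsilon/2$ of an ICA model whose only nonzero kurtosis is $-1/2$. In both models, $K$ is an absolute constant.*
2. *An algorithm that recovers these models to error $1/10$ from $\epsilon$-corrupted samples, with probability $0.99$, yields a test with error probability at most $0.1$. The test uses $O_\epsilon(1)$ additional samples.*
3. *If $n=o((d/q)^{m/2})$, then $\|L^{\le q}\|^2=1+o(1)$.*

*Proof.* Let $\xi_b$ take each value $\pm b$ with probability $1/(2b^2)$, and be $0$ otherwise. Its second, fourth and sixth moments are $1$, $b^2$ and $b^4$. Let $g$ be an independent standard Gaussian.

Let $\nu_4$ be the law of $(\xi_2+g)/\sqrt2$. Let $\xi$ equal $\xi_1$ with probability $1-\epsilon/2$ and $\xi_b$ otherwise, where $b^2=1+4/\epsilon$. Let $\nu_6$ be the law of $(\xi+g)/\sqrt2$. Part 1 follows, with $(\xi_1+g)/\sqrt2$ as the clean source in the second case.

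We have $\mathbf E\xi^4=3$ and $\mathbf E\xi^6=5+8/\epsilon>15$. Let $h_j$ be the normalized Hermite polynomials, and put $c_j=\mathbf E_{\nu_m}h_j$. Then $c_j=0$ for $1\le j<m$, and $c_m\ne0$. Cramér's inequality $|h_j(t)|\le Ce^{t^2/4}$ gives $c_j^2\le C_\epsilon$ for all $j$, for some $C_\epsilon\ge1$.

For part 2, the adversary can simulate $P_{\nu_6,v}$ except with probability $e^{-\Omega(\epsilon n)}$. Normalize the algorithm's output to a unit vector $\hat v$, using an arbitrary one if the output is not a single nonzero vector. On fresh samples, $h_m(\langle\hat v,x\rangle)$ has mean $0$ under the null and mean $c_m\langle\hat v,v\rangle^m$ under the alternative. Its variance is $O_\epsilon(1)$, and successful recovery gives $|\langle\hat v,v\rangle|\ge0.9$. An average over $O_\epsilon(1)$ samples therefore decides the test.

For part 3, let $\rho=\langle v,v'\rangle$ for independent uniform $v,v'$. The Hermite expansion shows that $\|L^{\le q}\|^2$ is the expectation of $(1+\sum_{j\ge m}c_j^2\rho^j)^n$ truncated at degree $q$ in $\rho$. For $t\ge1$, the coefficient of $\rho^t$ is at most
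$$\sum_{1\le r\le t/m}\binom nr\binom{t-1}{r-1}C_\epsilon^r\le2^t(C_\epsilon n)^{t/m}.$$
Since $|\mathbf E\rho^t|\le(t/d)^{t/2}$,
$$\|L^{\le q}\|^2\le1+\sum_{t=m}^q\Big(2(C_\epsilon n)^{1/m}\sqrt{q/d}\Big)^t=1+o(1).\qquad\square$$

**Information-theoretic Error.** The law $\nu_4$ is a mixture of three fixed Gaussians. Rescaling it by $1+c\epsilon$ moves it by at most $\epsilon/2$ in total variation. The adversary can therefore make the columns $a_1$ and $(1+c\epsilon)a_1$ indistinguishable, so error $\Omega(\epsilon)$ is unavoidable at every sample size.
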